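# Second order conditions for bang–bang controls with delays and the PSPACE-hardness of their verification

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K21, 49K30, 68Q17.

*Key words and phrases.* Retarded optimal control problems, bang–bang control, second order conditions, switching time optimization, computational complexity.

**Abstract**

Control-affine problems with box constraints and finitely many constant delays in state and control are considered. The delays need not be commensurate. For normal extremals satisfying the strict bang–bang property and a rank condition, a second order condition is derived which is necessary and sufficient for strong local optimality with quadratic growth. If no two switching times are in resonance with the delays, it reduces to a test in the switching times. In general, its verification is PSPACE-hard under polynomial-time Turing reductions. This holds for one state delay and fixed dimensions, and also for a scalar control and a fixed set of delays. Conversely, the growth constant can be approximated from the second order data in polynomial space. An example with one state delay and one control delay exhibits a non-optimal scalar control with $k$ switchings that is locally optimal among all bang–bang controls with fewer than $2^{k/2}$ switchings.

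## 1 Introduction

First order conditions for control problems with delays are well developed. Göllmann, Kern and Maurer [7] treat commensurate delays in state and control under mixed constraints, using the augmentation of Guinn [8]. Boccia and Vinter [4] admit incommensurate delays. The conclusion of [7] calls for a closer study of delayed bang–bang controls, begun by Soliman and Ray [15]. It also asks for second order sufficient conditions which, unlike those of Chan and Yung [5], cover constraints and can be verified numerically.

Without delays, there is a satisfactory answer for bang–bang controls. Agrachev, Stefani and Zezza [2] and Osmolovskii and Maurer [11] show that, under the strict bang–bang property and for simple switchings, it suffices to vary the switching times. For a unique multiplier, verification amounts to testing one matrix for definiteness. Poggiolini and Spadini [12] admit one double switching, and Agrachev and Motta [1] treat piecewise regular extremals. Christof and Wachsmuth [6] obtain explicit no-gap conditions for bang–bang problems whose second derivative is weak-\* continuous.

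These results do not settle the delayed case. The augmentation requires commensurate delays, and it can merge arbitrarily many switchings into one instant. The second variation then depends on the order in which they occur.

Our first aim is a no-gap condition for control-affine problems with arbitrary constant delays, under the strict bang–bang property and a rank condition (Theorem 3.2). It justifies the switching time test whenever the switching times are not in resonance with the delays (Theorem 3.3).

Our second and main aim is to determine the cost of verifying optimality when resonances are present. The problem is PSPACE-hard, even for a single delay, fixed dimensions and an explicitly given control with the strict bang–bang property (Theorem 4.1). A matching upper bound holds for the approximation of the growth constant. For comparison, local optimality in nonconvex quadratic programming is coNP-complete; see Murty and Kabadi [10]. Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, therefore, no sufficient condition with short, efficiently checkable certificates can recognize all bang–bang minima with quadratic growth. We know of no earlier PSPACE-hardness result for a second order optimality test.

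Section 2 states the problem, and Section 3 contains the second order conditions. In Section 4, quantified Boolean formulas are evaluated by networks of integrators and thresholds. Section 5 shows that the worst variation of a suitable bang–bang control reproduces the signals of such a network. Section 6 gives an example in which exponentially many switchings are needed to improve the control locally.

## 2 Bang–bang control problems with delays in state and control

Let $R,S\subset[0,\infty)$ be finite sets containing $0$, and put $X(t)=(x(t-r))_{r\in R}$ for $x(t)\in\mathbb R^n$. Problem (P) is:

$$\text{Minimize}\quad J(u)=g(x(T))$$

subject to

$$\dot x(t)=f(t,X(t))+\sum_{s\in S}G_s(t,X(t))\,u(t-s),\qquad\text{a.e. }t\in[0,T],\tag{1}$$

$$x(t)=\varphi(t)\ \ (t\le0),\qquad u(t)=\psi(t)\ \ (t<0),\qquad w(x(T))=0\in\mathbb R^q,\qquad u(t)\in[0,1]^m\ \ (t\ge0).$$

The functions $f,G_s,g,w$ are $C^2$, $\varphi$ is $C^1$ and $\psi$ is continuous. Mixed constraints $\alpha(t,x)\le u\le\beta(t,x)$ with $C^2$ bounds $\alpha<\beta$ are covered by the componentwise substitution $u=\alpha+(\beta-\alpha)u'$, which adds $S$ to the state delays. The symbol $*$ denotes transposition, and $\|u\|_1$ is the sum of the $L^1$ norms of the components.

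Let $(\hat u,\hat x)$ be admissible, with $\hat u$ bang–bang and having finitely many switchings. Write $F(t,X)$ for the right-hand side of (1) with $u=\hat u$, and put $H=\lambda^*F$. Unless arguments are shown, functions are evaluated along $\hat x$. For $\nu\in\mathbb R^q$, the adjoint and switching functions are given by

$$\dot\lambda(t)^*=-\sum_{r\in R,\ t+r<T}H_{X_r}(t+r),\qquad\lambda(T)^*=(g+\nu^*w)_x,\qquad\sigma(t)^*=\sum_{s\in S,\ t+s<T}(\lambda^*G_s)(t+s).$$

The function $\sigma$ is piecewise $C^1$ and can jump only on $T-S$.

**Assumption 2.1 (Strict bang–bang property.)** For some $\nu$, we have $\hat u_p=0$ where $\sigma_p>0$ and $\hat u_p=1$ where $\sigma_p<0$. A one-sided limit of $\sigma_p$ at $t$ vanishes exactly for the pairs $(t,p)=(t_i,p_i)$, $i=1,\dots,k$, where $k\ge1$. Each $t_i$ lies in $(0,T)\setminus(T-S)$, the component $\hat u_{p_i}$ jumps there by $\iota_i=\pm1$, and $D_i^\pm:=|\dot\sigma_{p_i}(t_i\pm)|>0$.

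Let $G_s^p$ be the $p$-th column of $G_s$. The impulse response $z_i$ vanishes before $t_i$ and jumps by $\iota_iG_s^{p_i}(t_i+s)$ at each time $t_i+s<T$, $s\in S$. Between the jumps it solves $\dot z_i=F_XZ_i$, where $Z_i(t)=(z_i(t-r))_{r\in R}$.

**Assumption 2.2 (Rank condition.)** The matrix $W=(w_xz_1(T),\dots,w_xz_k(T))$ has rank $q$.

This condition is void for a free endpoint. Two indices $i\ne j$ are *in resonance* if

$$|t_i-t_j|=|r+s'-s|\qquad\text{for some }r\in R,\ s,s'\in S.\tag{2}$$

The connected components of this relation are called *clusters*, and $\kappa$ denotes the largest size of a cluster.

## 3 Necessary and sufficient second order conditions

Assumptions 2.1 and 2.2 hold throughout this section. We write $\zeta^\pm=\max(\pm\zeta,0)$. Integrals in $\zeta$ without limits extend over $\mathbb R$.

A *profile* is a measurable function $e=(e_1,\dots,e_k)$ on $\mathbb R$ such that

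$$v_i:=e_i+\mathbf 1_{\{\zeta>0\}}\in[0,1],\qquad M_i:=\int|\zeta e_i|\,d\zeta<\infty .$$

It describes a control near the switching times on a magnified time scale. It is *bang–bang* if all $v_i\in\{0,1\}$. Put

$$y_i(\zeta)=\int_{-\infty}^\zeta e_i,\qquad\xi_i=\int e_i,\qquad m_i=\int|e_i|,\qquad\|e\|=\sum_i m_i .$$

Since $|e_i|\le1$, we have $M_i\ge m_i^2/4$.

Let $h_{is}=\iota_i\,\partial_X(\lambda^*G_s^{p_i})(t_i+s)$, let $[\,\cdot\,]$ denote a jump, and define

$$A_{ij}=\tfrac12z_i(T)^*(g+\nu^*w)_{xx}z_j(T)+\tfrac12\int_0^TZ_i^*H_{XX}Z_j\,dt+\sum_sh_{is}Z_j((t_i+s)-),$$

$$B_{ij}=\sum_sh_{is}[Z_j](t_i+s).$$

The sums extend over $s\in S$ with $t_i+s<T$. For $i\ne j$, the entry $B_{ij}$ vanishes unless (2) holds. The *accessory form* and the *growth constant* are

$$Q(e)=\sum_i\int(D_i^+\zeta^++D_i^-\zeta^-)|e_i|\,d\zeta+\xi^*A\xi+\sum_{i,j}B_{ij}\int e_iy_j\,d\zeta,\tag{3}$$

$$\gamma=\inf\{Q(e):\ \|e\|=1,\ W\xi=0\}.\tag{4}$$

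The dilation $e(\zeta)\mapsto e(\zeta/c)$, $c>0$, multiplies $\xi$ and $\|e\|$ by $c$, and $Q$ by $c^2$.

**Lemma 3.1.** Consider profiles whose moments $M_i$ are uniformly bounded.

(i) Every sequence of them has a subsequence converging weakly in $L^1$ to a profile. Along this subsequence, $\xi$ and $\|e\|$ converge to their values at the limit, and $Q$ is lower semicontinuous.

(ii) Let $e$ be supported in $|\zeta|\le2\varepsilon^{-1/2}$. Obtain $u$ from $\hat u$ by adding $\iota_ie_i((t-t_i)/\varepsilon)$ to component $p_i$, for each $i$. Put $\mathcal L(u)=(g+\nu^*w)(x(T))$. Then, uniformly as $\varepsilon\to0$,

$$\mathcal L(u)-\mathcal L(\hat u)=\varepsilon^2(Q(e)+o(1)),\qquad w(x(T))=\varepsilon(W\xi+o(1)).$$

*Proof.* (i) The profiles are uniformly bounded and tight, hence weakly precompact in $L^1$. Their signs are fixed on each half-axis, so $\|e\|$ is a linear functional. The $y_j$ converge uniformly, and therefore the integrals $\int e_iy_j$ converge. The first term of (3) is lower semicontinuous.

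(ii) For any $\delta u=u-\hat u$ that is small in $L^1$, let $z$ solve $\dot z=F_XZ+\sum_sG_s\delta u(t-s)$ with zero history. Gronwall's inequality gives $\|x-\hat x\|_\infty=O(\|\delta u\|_1)$ and $\|x-\hat x-z\|_\infty=O(\|\delta u\|_1^2)$. Integrate $\frac d{dt}\lambda^*(x-\hat x)$, use the adjoint equation and apply Taylor's formula. This yields

$$\begin{aligned}\mathcal L(u)-\mathcal L(\hat u)={}&\int_0^T\sigma^*\delta u\,dt+\tfrac12z(T)^*(g+\nu^*w)_{xx}z(T)+\tfrac12\int_0^TZ^*H_{XX}Z\,dt\\&+\sum_s\int_0^T\lambda^*(\partial_XG_s\,Z)\,\delta u(t-s)\,dt+o(\|\delta u\|_1^2).\end{aligned}\tag{5}$$

The fundamental matrix of the linearized equation has the form $\mathbf 1_{\{t\ge\tau\}}I+\Psi(t,\tau)$, where $\Psi$ is continuous. For the variation in (ii) and each fixed $t\le T$, it follows that

$$\varepsilon^{-1}z(t+\varepsilon\zeta)=\sum_j\big(z_j(t-)\,\xi_j+[z_j](t)\,y_j(\zeta)\big)+o(1),$$

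uniformly for $|\zeta|\le2\varepsilon^{-1/2}$ with $t+\varepsilon\zeta\le T$. Insert this in (5), using dominated convergence in the term with $H_{XX}$. We obtain the terms of (3) with $A$ and $B$. The one-sided expansions of $\sigma$ give the first term of (3), and $t=T$ gives the formula for $w$. □

**Theorem 3.2 (No-gap conditions for problem (P).)** The infimum (4) is attained, and

$$\gamma=\liminf\frac{J(u)-J(\hat u)}{\|u-\hat u\|_1^2}\qquad(u\text{ admissible},\ 0<\|u-\hat u\|_1\to0).\tag{6}$$

In particular, $\hat u$ is not an $L^1$-local minimum if $\gamma<0$. Moreover, $\gamma>0$ holds if and only if there are $c,\delta>0$ such that

$$J(u)\ge J(\hat u)+c\|u-\hat u\|_1^2\quad\text{for all admissible pairs with }\|x-\hat x\|_\infty<\delta.\tag{7}$$

*Proof.* A minimizing sequence in (4) has bounded moments, so Lemma 3.1(i) gives a minimizer.

*Lower bound in (6).* Take admissible controls with $\varepsilon=\|\delta u\|_1\to0$ along which the quotient is bounded above. By (5), $\sum_p\int|\sigma_p||\delta u_p|=O(\varepsilon^2)$. By Assumption 2.1, the part of $\delta u$ outside the windows $|t-t_i|\le\sqrt\varepsilon$ of the components $p_i$ has norm $O(\varepsilon^{3/2})$. Deleting this part does not increase the first term of (5). It changes the other terms by $o(\varepsilon^2)$, and $z(T)$ by $o(\varepsilon)$.

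What remains comes from profiles $e$ with bounded moments, $\|e\|\to1$ and $W\xi\to0$. The quotient is at least $Q(e)-o(1)$. By Lemma 3.1(i), its lower limit is at least $\gamma$.

*Upper bound in (6).* Truncate a minimizer $e$ at $|\zeta|=\varepsilon^{-1/2}$ and replace $v_i(\zeta)$ by $v_i(\zeta+a_i)$. The shift increases $\xi$ by $a$. Take $a=W^\dagger b$, where $W^\dagger$ is a right inverse of $W$ and $b$ lies in a small closed ball.

For the corresponding control, the continuous map $b\mapsto b-w(x(T))/\varepsilon$ tends to zero uniformly. Brouwer's theorem gives fixed points $b_\varepsilon\to0$. The resulting controls are admissible, and their profiles converge to $e$ in $L^1((1+|\zeta|)d\zeta)$. Hence their quotients tend to $\gamma$.

*Strong neighbourhoods.* Equation (1) and an integration by parts give

$$\int_0^T\sigma^*\delta u\,dt=\int_0^T\lambda^*(\dot x-\dot{\hat x})\,dt+O(\|x-\hat x\|_\infty)=O(\|x-\hat x\|_\infty).$$

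Since $\sigma_p\ne0$ almost everywhere, $\|x-\hat x\|_\infty\to0$ is equivalent to $\|\delta u\|_1\to0$. Thus (7) is equivalent to $\gamma>0$. □

**Theorem 3.3 (Finite-dimensional tests.)**

(i) If there is no resonance, then $\gamma>0$ if and only if the switching time form

$$Q_{sw}(\xi)=\xi^*A\xi+\tfrac12\sum_i\big(B_{ii}\xi_i^2+D_i^-(\xi_i^+)^2+D_i^+(\xi_i^-)^2\big)$$

is positive on $\ker W\setminus\{0\}$. If also $D_i^+=D_i^-$ for all $i$, this is a definiteness test for one matrix.

(ii) In general, (4) has a bang–bang minimizer supported in $[-1,1]$, in which each cluster has fewer than $2^\kappa$ bounded arcs on each half-axis. Consequently, it suffices to check (7) for bang–bang controls with at most $k2^{\kappa+1}$ additional switchings.

(iii) Given rational $D^\pm,A,B,W$ and a rational $\varepsilon>0$, all written in binary, $\gamma$ can be computed within $\varepsilon$ in polynomial space.

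*Proof.* (i) The matrix $B$ is diagonal, and $\int e_iy_i=\xi_i^2/2$. Hence $Q(e)\ge Q_{sw}(\xi)$, with equality for the shifted switchings $v_i=\mathbf 1_{\{\zeta>-\xi_i\}}$. If $\xi=0$ and $e\ne0$, then $Q(e)>0$. The claim follows because (4) is attained.

(ii) We use the merging argument of Haim-Kislev [9, Lemma 3.5]; a related one occurs in Stoll [17]. Truncate a minimizer. On each cell of a fine grid, replace $v_i$ by the indicator of a subinterval with the same integral. This gives bang–bang step profiles for which $Q$, $\xi$ and $\|e\|$ converge to the original values.

Fix the integrals of all $e_i$ over both half-axes. Up to a constant, $Q$ then splits into a sum over clusters and half-axes. Consider one summand.

* If the components of the cluster all vanish on a bounded arc, delete that arc and move the more distant arcs towards $0$. This does not increase $Q$.
* If one value occurs on two arcs, transfer length from one arc to the other, translating the arcs between them.

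In the second operation, $Q$ is affine in the transferred length. Indeed, the quadratic terms in the moments of the two arcs cancel. The interaction of a value with itself depends only on its total duration, and its interaction with any other arc is linear. Hence one of the two arcs can be removed without increasing $Q$.

After finitely many operations, each of the at most $2^\kappa-1$ nonzero values occurs at most once, and the support lies in $[-\|e\|,\|e\|]$. A limit of these profiles is the required minimizer. Each of its $v_i$ switches fewer than $2^{\kappa+1}$ times. The controls used for the upper bound in (6) preserve this number.

(iii) Let $h=2^{-p}$ and $\delta=k2^{k+1}h$. Consider bang–bang profiles supported in $[-1,1]$ that switch on $h\mathbb Z$ and satisfy $|\,\|e\|-1|\le\delta$ and $|W\xi|\le\|W\|\delta$, in $\ell^1$ norms. Rounding the minimizer in (ii) produces such a profile. Conversely, each of them becomes feasible for (4) after a shift by $a=-W^\dagger W\xi$ and a dilation.

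On profiles supported in $[-2,2]$, integration by parts shows that $Q$ and $\|e\|$ are Lipschitz functions of $y$ in the maximum norm. The Lipschitz constants and the rational right inverse $W^\dagger$ have polynomial bit size. The minimum over the grid profiles is therefore within $\varepsilon/2$ of $\gamma$ for a polynomially bounded $p$.

A nondeterministic machine can guess such a profile cell by cell. It stores only $\zeta$, $y(\zeta)$ and the partial sums of $Q$ and $\|e\|$. The identity NPSPACE = PSPACE of Savitch [14] and bisection complete the proof. □

**Remark:** Suppose that $\kappa$ is bounded, as it is for undelayed problems with a fixed number of controls. By (ii), one can then guess the order of the arcs and is left with a quadratic program of polynomial size in their lengths. The decision problem of quadratic programming belongs to NP by Vavasis [19]. Thus the test $\gamma>0$ on the data of (iii) belongs to coNP in this case.

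## 4 The complexity of verification

By an *instance* we mean a problem (P) with free endpoint, a control $\hat u$ satisfying Assumption 2.1, and a number $\varepsilon>0$ with $|\gamma|\ge\varepsilon$. We require that $g$ be quadratic, that the histories vanish, and that $f$ and $G_s$ be affine in $X$ with piecewise polynomial $C^2$ coefficients. All numbers are rational and written in binary, and the switching times are listed explicitly.

By Theorem 3.2, the control in an instance is either a strong minimum with quadratic growth or not even an $L^1$-local minimum. The *verification problem* is to decide which of the two holds.

**Theorem 4.1 (PSPACE-hardness of verification.)** There are absolute constants $m_0$ and $d_0$ such that the verification problem is PSPACE-hard under polynomial-time Turing reductions in each of the following classes:

(a) one delay: $R=\{0,1\}$, $S=\{0\}$, $m=m_0$, $n=4m_0+2$;

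(b) one control: $R=\{0,1,\dots,d_0\}$, $S=\{0\}$, $m=1$, $n=6$.

Deciding the sign of $\gamma$ from $(D^\pm,A,B,W,\varepsilon)$, given that $|\gamma|\ge\varepsilon$, is PSPACE-complete under the same reductions.

The proof occupies this section and the next. We start from the PSPACE-complete problem of deciding a quantified Boolean formula $\Phi$ whose quantifier-free part is in conjunctive normal form; see Stockmeyer and Meyer [16].

First we evaluate $\Phi$ by operations on a long word, in the spirit of the vector machines of Pratt and Stockmeyer [13]. A *program* starts from a single letter and applies instructions of two kinds, each to all positions at once.

* *Split:* each letter $\alpha$ is replaced by two letters depending only on $\alpha$.
* *Test:* the letter $\alpha_h$ at position $h$ is replaced by a letter depending on $\alpha_h$ and on whether $\sum_{h'\le h}\omega(\alpha_{h'})=\vartheta$. The instruction specifies the weights $\omega(\alpha)\in\{-1,0,1\}$ and the integer $\vartheta\ge0$.

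Letter-by-letter substitutions are special tests.

**Lemma 4.2.** There is a fixed finite alphabet, with some letters called flagged, for which the following holds. From $\Phi$ one can compute in polynomial time a program whose final word has exactly one flagged position if $\Phi$ is true, and none otherwise.

*Proof.* Let $\Phi$ have the variables $z_1,\dots,z_N$, quantified in this order. Let $\Phi_d(z_1,\dots,z_d)\in\{0,1\}$ be its value after the first $d$ variables have been fixed. A letter carries a symbol and a fixed number of working bits.

Starting from the symbol $\mathsf X$, apply $N$ times the substitution

$$\mathsf X\mapsto\mathsf{1\,X\,2\,X\,3\,X\,4\,X\,5}.$$

All other symbols are kept, and every image is padded by blanks to length $16$. Each round takes four splits. The final string descending from an $\mathsf X$ replaced in round $d$ is a *block of depth* $d$. It has five markers, which enclose four *parts*. We put $z_d=0$ in parts 1 and 3, and $z_d=1$ in parts 2 and 4.

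The running count of symbols $\mathsf 1$ minus symbols $\mathsf 5$ equals $d$ at the first four markers of depth $d$, and $d-1$ at the fifth. Two tests therefore identify the markers of depth $d$. The running count of markers $j$ minus markers $j+1$ of that depth then identifies part $j$.

Thus $z_d$ can be recomputed whenever it is needed, with a bounded number of instructions and bits. Reading the clauses literal by literal, we compute $\Phi_N$ at each remaining $\mathsf X$ and store it as the flag.

Suppose that every part of depth $d$ contains exactly $\Phi_d(z_1,\dots,z_d)$ flags, and that there are no other flags. Give the flags weight $+1$ in parts 1 and 2 of that depth, and weight $-1$ in parts 3 and 4. Every block of depth $d$ then has total weight zero. This cancellation by recomputation is the device of Bennett [3]. At marker 3 of such a block, the running sum is

$$\Phi_d(z_1,\dots,z_{d-1},0)+\Phi_d(z_1,\dots,z_{d-1},1).$$

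Comparison with $2$ for a universal quantifier, or with $0$ for an existential one, gives $\Phi_{d-1}$. We store this value as the flag of the marker and erase the old flags. Performing this step for $d=N,\dots,1$ proves the lemma. □

A *network* consists of rational numbers $a_i,c_i$ for $1\le i\le K$ and $b_{ij}$ for $1\le j<i\le K$. Its *signals* are defined recursively by

$$v_i^\circ=\mathbf 1_{\{\ell_i>0\}},\qquad\ell_i(\zeta)=c_i+a_i\zeta+\sum_{j<i}b_{ij}\int_{-\infty}^\zeta v_j^\circ.\tag{8}$$

For an integer $\Gamma\ge1$, the network is *$\Gamma$-regular* if the following hold for all $i$:

* (N1) $a_i\ge1$ and $a_i+\sum_jb_{ij}\ge1$. The numbers $a_i$, $|c_i|$, $\sum_j|b_{ij}|$ and $\sum_l|b_{li}|$ are at most $\Gamma$.
* (N2) $\operatorname{meas}\{|\ell_i|\le\delta\}\le\Gamma\delta$ for $0<\delta\le1/\Gamma$.

By (N1) and induction, $v_i^\circ-\mathbf 1_{\{\zeta>0\}}$ has compact support. We denote its integral by $\xi_i^\circ$.

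**Lemma 4.3.** There is an absolute constant $m_0$ with the following property. From $\Phi$ one can compute in polynomial time a number $\Gamma$ and a $\Gamma$-regular network such that $\xi_K^\circ\ge-\frac12$ if $\Phi$ is true, and $\xi_K^\circ\le-1$ otherwise. The nodes form consecutive layers of at most $m_0$ nodes, and each layer reads only the preceding one.

*Proof.* We first work on $[0,1]$, with all integrals starting at $0$. For an interval $I$, let $\mathcal N_I$ vanish outside $I$ and interpolate the values $0,1,0,-1,0$ linearly at the five points dividing $I$ into quarters. If $\frac12I$ is the concentric interval of half the length, then

$$\mathcal N_I(\zeta)=\frac4{|I|}\int_0^\zeta\big(\mathbf 1_I-2\cdot\mathbf 1_{\frac12I}\big).\tag{9}$$

A layer *encodes* a word $(\alpha_h)$ on disjoint intervals $I_1<I_2<\dots$ of equal length if each function

$$Y_\alpha=\sum_{h:\ \alpha_h=\alpha}\mathcal N_{I_h}$$

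is a known linear combination of the integrals of its signals. By (9), four signals $\mathbf 1_{\{\zeta>c\}}$ encode the initial letter on $(\frac18,\frac38)$.

*Split.* Put $I'=\{\mathcal N_I>\frac13\}$ and $I''=\{-\mathcal N_I>\frac13\}$. Both intervals have length $|I|/3$, and the threshold $\frac23$ gives their concentric halves. Take the layer with the signals

$$\mathbf 1_{\{\pm Y_\alpha>1/3\}},\qquad\mathbf 1_{\{\pm Y_\alpha>2/3\}}.\tag{10}$$

By (9), it provides the sums of the $\mathcal N_{I_h'}$ and of the $\mathcal N_{I_h''}$ over the positions of each letter. Hence it encodes the split word on $I_1',I_1'',I_2',\dots$

*Test.* The layer (10) also encodes the unchanged word on the intervals $I_h''$. In addition, it provides the function

$$P(\zeta)=\frac1{|I'|}\sum_\alpha\omega(\alpha)\int_0^\zeta\mathbf 1_{\{Y_\alpha>1/3\}}-\vartheta .$$

On $I_h''$, this function equals the integer $\sum_{h'\le h}\omega(\alpha_{h'})-\vartheta$. Rename $I_h''$ as $I_h$, and let $Y_\alpha$ refer to these intervals.

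The second layer contains the signals $\mathbf 1_{\{\pm Y_\alpha+2P>1/2\}}$. Their difference vanishes except on those $I_h$ where $\alpha_h=\alpha$ and $P=0$. On each of these, its integral multiplied by $4/|I|$ is a trapezoid of height $1$, base $\frac34|I|$ and top $\frac14|I|$.

The third layer compares this integral with $\frac16$ and $\frac56$. This gives concentric intervals of lengths $\frac23|I|$ and $\frac13|I|$. By (9), we obtain the waves for the positions of $\alpha$ at which the test succeeds. The same construction with $P$ replaced by $0$, run in parallel, gives the waves for all positions of $\alpha$. Subtraction gives those at which the test fails. Hence the third layer encodes the new word.

*Output.* At the end of the program, let $Y$ be the sum of the $Y_\alpha$ over the flagged letters. Append the signal $v=\mathbf 1_{\{Y>1/3\}}$, and then a last node with $\ell_K=|I'|^{-1}\int_0^\zeta v-\frac12$.

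*Extension to $\mathbb R$.* Add the signals $\mathbf 1_{\{\zeta>0\}}$ and $\mathbf 1_{\{\zeta>1\}}$ to every layer. To each $\ell_i$ that reads other signals, add

$$a\,\big(\zeta-\zeta^++(\zeta-1)^+\big),$$

where $a\ge1+\sum_j|b_{ij}|$ for the coefficients used so far. All constants $c_i$ are nonpositive, so all signals vanish for $\zeta<0$. Nothing changes on $[0,1]$. Outside this interval every $\ell_i$ has slope at least $1$, and the lower bounds in (N1) hold.

The function $\ell_K$ is nondecreasing. Its zero lies in $(0,\frac12)$ if $\Phi$ is true, and in $[1,\infty)$ otherwise. This proves the statement on $\xi_K^\circ$.

Each layer changes the interval length by one of finitely many rational factors, so all coefficients have polynomial bit size. On $[0,1]$, each $\ell_i$ has at most exponentially many linear pieces. Each piece has slope of modulus at least $1$, or is constant with modulus at least $\frac16$. Thus (N1) and (N2) hold with $\Gamma=2^p$ for a fixed polynomial $p$ in the length of $\Phi$. □

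## 5 Networks as second variations

Fix a $\Gamma$-regular network, a rational $\delta\in(0,1]$ and $\beta\in\{0,1\}$. Put $\eta=\delta(10\Gamma)^{-3K-3}$. We give node $i$ the weight $\eta^i$, so that later nodes hardly influence earlier ones:

$$\bar a_i=\eta^ia_i,\qquad\bar b_{ij}=\eta^ib_{ij},\qquad\bar c_i=\eta^ic_i\ \ (i<K),\qquad\bar c_K=\eta^K(c_K+\beta\eta).$$

Two further nodes $-1$ and $0$ fix the scale. For them we put $\bar a_{-1}=1$, $\bar a_0=8$ and $\bar b_{0,-1}=\frac12$. All other coefficients involving these two nodes vanish. For a profile $(e_{-1},\dots,e_K)$ and $\theta\ge0$, let $L=-\xi_{-1}$ and

$$Q_\theta(e)=-\sum_i\int e_i\Big(\bar c_iL+\bar a_i\zeta+\sum_{j<i}\bar b_{ij}(\zeta^++y_j)\Big)d\zeta+\sum_i\sum_{j<i}\bar b_{ij}\int\zeta^+e_j\,d\zeta-\theta L^2.\tag{11}$$

This form is of type (3), with

$$D_i^-=\bar a_i,\qquad D_i^+=\bar a_i+\sum_{j<i}\bar b_{ij}-\sum_{l>i}\bar b_{li}.$$

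All these numbers are positive, and $D_i^\pm\ge\eta^i/2$ for $i\ge1$.

**Lemma 5.1.** Let $\theta^\circ=\inf\{Q_0(e):|L|=1\}$ and $c^\circ=\eta^K/(32(K+2))$.

(i) We have $Q_0(e)\ge c^\circ\|e\|^2$, and $\theta^\circ\in(0,\frac14]$ is attained.

(ii) The growth constant of $Q_\theta$ has the sign of $\theta^\circ-\theta$ and modulus at least $c^\circ|\theta^\circ-\theta|$.

(iii) Every profile attaining $\theta^\circ$ has $L=1$ and $\|v_i-v_i^\circ\|_1\le\delta$ for $i=1,\dots,K$.

*Proof.* (i) For $i\ge1$ put $U_i=2\Gamma(|L|+\sum_{1\le j<i}m_j)$. The nodes $1,\dots,K$ contribute at least $\sum_i\eta^i(\frac12M_i-m_iU_i)$ to $Q_0$. We have

$$m_iU_i\le\tfrac14M_i+4U_i^2,\qquad U_i^2\le4\Gamma^2K\Big(L^2+4\sum_{1\le j<i}M_j\Big).$$

Since $1024\,\Gamma^2K\eta\le1$, their contribution is at least $\frac18\sum_{i\ge1}\eta^iM_i-L^2/32$.

For the other two nodes, we use $\frac12m_0m_{-1}\le4M_0+\frac14M_{-1}$, where $m_0$ here means $\int|e_0|$. Splitting $M_{-1}=M_{-1}^-+M_{-1}^+$ according to the half-axes, we find

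$$Q_0\ge\tfrac34M_{-1}^-+\tfrac14M_{-1}^++4M_0+\tfrac18\sum_{i\ge1}\eta^iM_i-\tfrac1{32}L^2.\tag{12}$$

As $L^2\le2M_{-1}$, it follows that $Q_0\ge\frac18\eta^K\sum_iM_i\ge c^\circ\|e\|^2$. Lemma 3.1(i) gives attainment. The profile with $e_{-1}=-\mathbf 1_{(0,1)}$ and all other components zero has $L=1$ and $Q_0=\frac14$.

(ii) By dilation, $Q_0\ge\theta^\circ L^2$. For $\theta\le\theta^\circ$, this gives $Q_\theta\ge(1-\theta/\theta^\circ)Q_0$. For $\theta\ge\theta^\circ$, a profile attaining $\theta^\circ$ has $Q_\theta=\theta^\circ-\theta$ and $\|e\|^2\le1/c^\circ$. Together with (i), these facts prove (ii).

(iii) If $L=-1$, then $M_{-1}^-\ge\frac12$, and (12) gives $Q_0\ge\frac38-\frac1{32}>\frac14$. Hence a minimizer has $L=1$.

For $i\ge1$, the form $Q_0$ is affine in $e_i$, with coefficient $-\eta^i(\ell_i[v]+\rho_i)$. Here $\ell_i[v]$ is (8) evaluated with the functions $v_j$, and

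$$\rho_i(\zeta)=\sum_{l>i}\eta^{l-i}b_{li}\Big(\int_\zeta^\infty e_l-\zeta^+\Big)+\beta\eta\,\mathbf 1_{\{i=K\}}.$$

By minimality, $v_i=1$ almost everywhere where $\ell_i[v]+\rho_i>0$, and $v_i=0$ almost everywhere where this function is negative.

We first bound the supports. Put $\mu_i=\max_{1\le j\le i}m_j$, $\mu_0=0$ and $\mu=\mu_K$. Then $|\rho_i|\le\eta\Gamma(1+\mu+|\zeta|)$. By (N1), $e_i$ vanishes for $|\zeta|>2\Gamma V_{i-1}$, where $V_i=2+\mu_i+\eta\mu$. Therefore $V_i\le5\Gamma V_{i-1}$, and

$$\mu\le(5\Gamma)^K(2+\eta\mu).$$

Since $\eta(5\Gamma)^K\le\frac12$, we obtain $\mu\le\Lambda:=4(5\Gamma)^K$, and the supports of $e_1,\dots,e_K$ lie in $[-\Lambda,\Lambda]$. The same argument, with $\rho_i=0$, applies to the signals $v_i^\circ$.

Now put $E_i=3\eta\Lambda+\max_{1\le j\le i}\|v_j-v_j^\circ\|_1$, with $E_0=3\eta\Lambda$. The functions $v_i$ and $v_i^\circ$ can differ only where $|\zeta|\le\Lambda$ and $|\ell_i|\le\Gamma E_{i-1}$. By (N2), $E_i\le2\Gamma^2E_{i-1}$ as long as $\Gamma^2E_{i-1}\le1$. Since

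$$(2\Gamma^2)^KE_0=12\eta(10\Gamma^3)^K\le\delta\le1,$$

the induction continues up to $K$ and gives $E_K\le\delta$. □

**Lemma 5.2.** For rational $\theta$, the form (11) is the accessory form of a problem and a control of the type used in the instances of Section 4. Both can be computed in polynomial time. This holds in each of the following cases.

(a) The nodes form layers of size $m$, each reading only the preceding one. The first two layers contain the nodes $-1$ and $0$ respectively, and have $\bar c_i=0$. Then one can take $R=\{0,1\}$, $S=\{0\}$ and $n=4m+2$.

(b) $\bar b_{ij}=0$ for $i-j>d$. Then one can take $R=\{0,\dots,d\}$, $S=\{0\}$, $m=1$ and $n=6$.

(c) $\bar b_{ij}=0$ for $i-j>3$. Then one can take $R=\{0,2\}$, $S=\{0,1\}$, $m=1$ and $n=10$.

*Proof.* In case (a), let $t_i$ be the number of the layer of node $i$, and $p_i$ its position in that layer. Otherwise put $t_i=i+2$ and $p_i=1$. Let $N=\max t_i$ and $T=N+2$. Every component of $\hat u$ starts at $0$ and switches at $1,\dots,N$.

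For a control $u$ and $|\zeta|\le\frac14$, put $v_i(\zeta)=u_{p_i}(t_i+\zeta)$ if $t_i$ is odd, and $v_i(\zeta)=1-u_{p_i}(t_i+\zeta)$ if $t_i$ is even. Fix an even piecewise polynomial $C^2$ function $\chi$ with rational data and values in $[0,1]$. Let it equal $1$ on $[-\frac18,\frac18]$ and vanish outside $[-\frac14,\frac14]$.

*Memory states.* Let $r=1$ in cases (a) and (b), and $r=2$ in case (c). For $1\le p\le m$ and $h\in\mathbb Z/4\mathbb Z$, define

$$\dot x_{p,h}(t)=\sum_{i:\ p_i=p,\ t_i\equiv h}\Big(\chi(t-t_i)\,v_i(t-t_i)-\frac{\chi(t-t_i-3)}{\int\chi}\,x_{p,h}(t-r)\Big).$$

This state is loaded near $t_i$ and then stays constant. Near $t_i+3$, the delayed term returns it to zero. Hence its value at $t_i+\zeta$, $|\zeta|\le\frac14$, is

$$\Xi_i(\zeta):=\int_{-1/4}^\zeta\chi v_i .$$

In cases (a) and (b), node $i$ can read $\Xi_j(\zeta)$ at time $t_i+\zeta$ through the state delay $t_i-t_j$. In case (c), add four states obeying the same equations shifted by one time unit. They are driven by $u(t-1)$ and equal $x_{1,h}(t-1)$. Together with the state delay $2$, they make the lags $1$, $2$ and $3$ available.

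*Cost.* Let $\dot x_L=-\chi(t-1)(v_{-1}(t-1)-\frac12)$. Then $x_L(t)=-\int\chi e_{-1}$ for $t\ge\frac54$. Consider

$$J_0(u)=-\sum_i\int\chi\,(v_i-\tfrac12)\Big(\bar c_i\,x_L(t_i+\zeta)+\sum_{j<i}\bar b_{ij}\Xi_j\Big)d\zeta-\theta\,x_L(T)^2 .$$

This is a quadratic functional of $u$. For profiles supported in $[-\frac18,\frac18]$, its quadratic part is that of (11).

Its gradient at $\hat u$ is piecewise polynomial and is $C^2$ away from the switching times. For $|\zeta|\le\frac18$, the coefficient of $e_i$ in this gradient is

$$\Big(\sum_{l>i}\bar b_{li}-\sum_{j<i}\bar b_{ij}\Big)\zeta^++\text{an affine function of }\zeta .$$

It therefore differs by an affine function from the coefficient $D_i^-\zeta^--D_i^+\zeta^+$ required by (11).

Use $\chi$ to join the required coefficients to the constants $\pm1$, with the signs prescribed by $\hat u$. This produces a function $\sigma$ with the properties in Assumption 2.1. The difference $\pi=\sigma-\nabla J_0(\hat u)$ is piecewise polynomial and $C^2$. Put $J=J_0+\int_0^T\pi^*u\,dt$, using one more state for the integrals.

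The switching function of $J$ is $\sigma$, and $J(u)-J(\hat u)=Q_\theta(e)$ for profiles supported in $[-\frac18,\frac18]$. Dilation and Lemma 3.1(ii) identify $Q_\theta$ with the accessory form on compactly supported profiles. Truncation extends the identity to all profiles. □

*Proof of Theorem 4.1.* Take the network of Lemma 4.3 and $\delta=\frac1{10}$. For class (a), fill all layers, including those of the nodes $-1$ and $0$, with unconnected network nodes having $\ell_i=\zeta$. The output node is kept last. For class (b), take $d_0=2m_0$.

Write $\theta^\circ_\beta$ for the two values of $\theta^\circ$, and $e^\beta$ for corresponding minimizers. On profiles with $L=1$, the two forms differ by $\eta^{K+1}\xi_K$. Hence

$$\xi_K(e^0)\le\frac{\theta_0^\circ-\theta_1^\circ}{\eta^{K+1}}\le\xi_K(e^1).$$

By Lemma 5.1(iii) and Lemma 4.3, the quotient is at least $-0.6$ if $\Phi$ is true, and at most $-0.9$ if $\Phi$ is false. It therefore suffices to compute each $\theta_\beta^\circ$ within $2\tau$, where $\tau=\eta^{K+1}/100$.

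We do this by bisection on $[0,1]$. At a trial value $\theta$, submit the problem of Lemma 5.2 with $\varepsilon=c^\circ\tau$ to the oracle. If $|\theta-\theta_\beta^\circ|\ge\tau$, this is an instance by Lemma 5.1(ii), and the answer gives the sign of $\theta_\beta^\circ-\theta$. Whatever is answered in the other cases, $\theta_\beta^\circ$ remains within $\tau$ of the current interval.

All numbers have polynomial bit size, and polynomially many queries suffice. The data of $Q_\theta$ are explicit in (11), so the same reduction applies to the last problem in the theorem. That problem can be solved in polynomial space by Theorem 3.3(iii). □

**Corollary 5.3.** Suppose that, in one of the classes of Theorem 4.1, exactly the instances with a locally optimal control possess certificates of polynomial length that can be checked in polynomial time. Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. The same holds for certificates of non-optimality.

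*Proof.* The inputs possessing a certificate form a language in NP. This language can serve as the oracle in Theorem 4.1. □

**Remark:** If the dimensions are allowed to grow, the construction also works without delays. Place all nodes at one time, each with its own control and its own integrator $\Xi_i$, and move the terms containing $L$ to the terminal cost. Thus verification is PSPACE-hard for undelayed problems with one switching time of unrestricted multiplicity. A delay produces the same effect in fixed dimensions.

## 6 An analytical example

The exponential growth in Theorem 3.3(ii) cannot be avoided, even for a scalar control with one state delay and one control delay.

**Theorem 6.1 (Failure of tests with few switchings.)** For every even $k\ge6$, there is a problem (P) with $m=1$, $n=10$, state delay $2$, control delay $1$ and free endpoint that has the following property. A control $\hat u$ with $k$ switchings satisfies Assumption 2.1, and it satisfies (7) among all bang–bang controls with fewer than $2^{k/2}$ switchings. Nevertheless, $\hat u$ is not an $L^1$-local minimum.

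*Proof.* Write $k=2N+2$. We use a frequency doubling similar to the sawtooth construction of Telgarsky [18]. Put $Y_0(\zeta)=\zeta$ and, for $j=1,\dots,N$,

$$v^\circ_{2j-1}=\mathbf 1_{\{Y_{j-1}>2^{-j}\}},\qquad v^\circ_{2j}=\mathbf 1_{\{Y_{j-1}>-2^{-j}\}},$$

$$Y_j(\zeta)=\zeta+2-2^{1-j}+2\int_{-\infty}^\zeta(v^\circ_{2j-1}-v^\circ_{2j}).$$

Thus $Y_j$ has slope $-1$ where $|Y_{j-1}|<2^{-j}$, and slope $+1$ elsewhere. By induction, $Y_j$ is odd and has the $2^{j+1}-1$ zeros $2^{1-j}l$, where $l\in\mathbb Z$ and $|l|<2^j$. Between consecutive zeros it has one extremum, of modulus $2^{-j}$.

The network is $\Gamma$-regular for some $\Gamma$, and Lemma 5.2(c) applies. Each of its last two signals has $2^N-1$ switchings, with arcs of length at least $2^{1-N}$.

Take $\delta=2^{-N}$ and $\beta=0$. Let $\mathcal S$ be the set of bang–bang profiles with fewer than $2^{N+1}$ switchings in total. Every $v_i$ switches at least once. By Lemma 5.1(iii), a bang–bang profile attaining $\theta^\circ$ therefore has at least $2(2^N-1)+2$ switchings, so it does not lie in $\mathcal S$.

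Helly's selection theorem and Lemma 3.1(i) show that

$$\theta'=\min\{Q_0(e):e\in\mathcal S,\ |L|=1\}$$

exists. Hence $\theta'>\theta^\circ$. Choose a rational $\theta\in(\theta^\circ,\theta')$. Then $\gamma<0$, so $\hat u$ is not a local minimum. On the other hand,

$$Q_\theta(e)\ge(1-\theta/\theta')\,c^\circ\|e\|^2\qquad\text{for all }e\in\mathcal S.$$

Apply the proof of the lower bound in (6) to bang–bang controls with fewer than $2^{N+1}$ switchings. The ends of the windows tend to infinity on the magnified scale, so the limiting profile lies in $\mathcal S$. The lower limit of the quotient is therefore positive for these controls, and (7) follows as in Theorem 3.2. □

## 7 Conclusion

For control-affine problems with constant delays, quadratic growth at an extremal satisfying Assumptions 2.1 and 2.2 is characterized by the sign of $\gamma$. No rationality of the delays is needed. Outside the finitely many hyperplanes (2), the switching time test is conclusive, so a numerical verification should begin by checking (2). On these hyperplanes the test can give a wrong answer, and verification is PSPACE-hard in the worst case.

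Some questions remain open. The hardness proof uses coefficients of very different magnitudes and either several controls or several delays. We do not know the complexity for a scalar control with a single delay. We also do not know whether the exact sign of $\gamma$, without a lower bound on $|\gamma|$, can be found in polynomial space. Singular arcs and general nonlinear mixed constraints have not been treated.
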